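# Smooth flow control in distribution networks with vanishing capacity margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how smoothly a time-varying supply can be routed through a fixed network with finite line capacities as the margin $\epsilon$ in the cut condition tends to zero. For a $C^2$ supply with bounded second derivative on the whole time axis, pricing with logarithmic barriers gives $C^2$ flows, even at $\epsilon=0$. Beyond order two the answer depends only on the graph. If every block of the graph is complete, entropic pricing is analytic up to full capacity. On every other network there is a two-frequency supply that forces the $r$-th derivative of all feasible flows to grow like $\epsilon^{1-r/2}$, and logarithmic barriers attain this rate. For harmonic supplies, the highest harmonic needed in a linear internal model obeys a worst-case trichotomy. It is bounded on trees, of order $\log(1/\epsilon)$ on the other graphs with complete blocks, and of order $\epsilon^{-1/2}$ on all remaining graphs.

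## I. Introduction

The inventories of a distribution network stay level only if the lines carry away, at each instant, exactly what is supplied. Bürger, De Persis and Allgöwer [1] studied this task for a supply generated by an exosystem. Assuming that every cut has a positive capacity margin, they obtain a continuous feasible flow from Michael's selection theorem. They then construct price dynamics that generate the optimal flow for costs of Legendre type.

Continuity is often not enough. An actuator with bounded input and $r$ integrators can only produce flows with a bounded $r$-th derivative, and a linear internal model can only produce finitely many harmonics. At the same time, capacity is expensive, so the margin should be small. How do these requirements constrain each other?

The internal model controllers of [2], [3] balance the inventories under time-varying supply. The treatment of capacities in [2] assumes that a flow depending linearly on the exosystem state fits strictly within the bounds. Transient constraints under constant demand are handled in [4]. These works do not quantify the effect of a shrinking margin.

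The closest results come from analysis and geometry. Krylov [5] used logarithmic barriers to construct barycentric coordinates on a polytope whose square roots are Lipschitz along maps with bounded second derivatives. Inequality (6) below is the counterpart of his estimate, which extends that of Glaeser [6]. We claim no novelty for it, or for the bound on the acceleration that follows from it. Simple polytopes have smooth barycentric coordinates [7], and the polytope of feasible supplies is simple exactly when all blocks of the graph are complete [8]. Some smooth routing therefore exists on such graphs. Finiteness principles [9] reduce smooth selection to finite subproblems, but do not identify the attainable order. Our counterexamples rescale a polynomial obstruction, as is done for sums of squares in [10].

We determine here the exact worst-case behavior for every network. In the following table, a feasible harmonic supply is scaled by $1-\epsilon$. The upper bounds hold for every such supply. The lower bounds hold for a suitable supply with two frequencies, whatever the capacities. Constants depend on the network and on the supply.

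| Graph | $r$-th derivative of the flow, $r\ge3$ | Highest harmonic | Controller at $\epsilon=0$ |
|---|---|---|---|
| Tree | bounded | bounded | analytic |
| Complete blocks, not a tree | bounded | $\Theta(\log(1/\epsilon))$ | analytic |
| Any other | $\Theta(\epsilon^{1-r/2})$ | $\Theta(\epsilon^{-1/2})$ | $C^{1,1}$, but not $C^2$ |

The derivative bounds are attained by optimal pricing. In the last row, the $-\log\cos$ cost from the example of [1] attains them. We also prove that for such costs the acceleration is continuous in time when the supply touches the capacity limits.

Section II introduces the model. Section III studies the regularity of optimal flows, and Section IV gives the matching obstruction. Section V draws the consequences for controllers, and Section VI discusses the choice of costs on small networks.

**Preliminaries:** The graph $\mathcal G=(V,E)$ has $n\ge2$ nodes and $m$ lines. Its incidence matrix $B$ has entry $+1$ at the initial node and $-1$ at the terminal node of each line. The orientation is arbitrary and will be changed when convenient. The range of a matrix is denoted by $\mathcal R(\cdot)$, and a vector $z$ with $Bz=0$ is a *circulation*. A *block* is a bridge or a maximal 2-connected subgraph. A *block graph* is a graph whose blocks are all complete.

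We write $|\cdot|$ for the Euclidean norm, $\|f\|=\sup_t|f(t)|$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. A function is $C^{1,1}$ if its derivative is Lipschitz. The letter $C$ denotes positive constants that may change from line to line and never depend on $\epsilon$.

## II. Distribution problems with a small margin

As in [1], the storage levels $x$, the flows $\lambda$ and the supply $d$ are related by
$$\dot x=B\lambda+d(t).\tag{1}$$
The following assumption stands throughout.

**Assumption 1.** The graph is connected and simple, and each line $k$ has a capacity $c_k\in(0,\infty)$.

For questions of existence nothing is lost, since lines of infinite capacity can be contracted and parallel lines merged. The original flows are then recovered linearly. The feedback theorem of [1] assumes a spanning tree of infinite capacity, in which case the network contracts to a single node.

Let $\Lambda=\prod_k[-c_k,c_k]$. A flow $\lambda\in\Lambda$ is *feasible* for $d$ if $B\lambda+d=0$. The supplies that have a feasible flow form the symmetric polytope $Z=B\Lambda\subset\mathbf 1^\perp$, whose relative interior is denoted by $Z^\circ$.

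For $S\subset V$, let $d(S)=\sum_{i\in S}d_i$ and let $c(S)$ be the capacity of the cut induced by $S$. Whenever $B\lambda+d=0$, the *slack* of this cut is
$$g_S(d):=c(S)+d(S)=\sum_{k\text{ leaving }S}(c_k-\lambda_k)+\sum_{k\text{ entering }S}(c_k+\lambda_k).\tag{2}$$

**Definition 1.** A supply $d:\mathbb R\to Z$ has *margin* $\epsilon\in[0,1)$ if it takes values in $(1-\epsilon)Z$. A flow $\lambda(t)$ is *asymptotically feasible* for $d$ if $B\lambda+d\to0$ and $\operatorname{dist}(\lambda,\Lambda)\to0$ as $t\to\infty$.

By the max-flow min-cut theorem, margin $\epsilon$ means that $|d(S)|\le(1-\epsilon)c(S)$ for all $S$. Up to constants, this is the cut condition of [1].

We call a supply *harmonic* if
$$d(t)=D(\theta(t)),\qquad\dot\theta=\omega,\qquad\theta\in\mathbb T^q,$$
where $D:\mathbb T^q\to Z$ is a trigonometric polynomial. These are the bounded supplies generated by linear exosystems. The *degree* of $\sum_ja_je^{\mathrm ij\cdot\theta}$ is the largest $|j|_1$ with $a_j\ne0$.

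Consider costs $\mathcal P_k$ that are smooth on $(-c_k,c_k)$, with $\mathcal P_k''>0$ and $\mathcal P_k'\to\pm\infty$ at $\pm c_k$. For $d\in Z^\circ$, the minimizer $\lambda=\sigma(d)$ of $\mathcal P=\sum_k\mathcal P_k$ among the feasible flows is the unique solution of
$$\nabla\mathcal P(\lambda)\in\mathcal R(B^T),\qquad B\lambda+d=0.\tag{3}$$
At this solution, set
$$h_k=1/\mathcal P_k''(\lambda_k),\quad H=\operatorname{diag}(h_k),\quad K=HB^T(BHB^T)^\dagger,\quad J=KB.$$
For $b\in\mathbf 1^\perp$, the vector $y=Kb$ is the unique solution of $By=b$, $H^{-1}y\in\mathcal R(B^T)$. This is the generalized Dirichlet problem used in [1]. We need the following standard facts about it; see [11] for background.

**Proposition 1 (Sensitivity).** *The map $\sigma$ is smooth on $Z^\circ$, with derivative $-K$. For $b\in\mathbf 1^\perp$ and all lines $k,l$,*
$$|[Kb]_k|\le\tfrac12|b|_1,\qquad|J_{kl}|\le\min\{1,h_k/h_l\}.\tag{4}$$
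*Consequently $\sigma$ extends to a Lipschitz map on $Z$, and $\sigma(d)$ is feasible for every $d\in Z$.*

*Proof.* The first claim follows from the implicit function theorem. The flow $Kb$ runs down a potential, so it contains no cycle. It therefore decomposes into paths of total weight $\frac12|b|_1$. This gives the first bound and $|J_{kl}|\le1$. Since $H^{-1}J$ is symmetric, $J_{kl}=J_{lk}h_k/h_l$. The extension exists because $Z^\circ$ is convex and $K$ is bounded. ∎

## III. Regularity of optimal routing

Write $s_k=c_k-|\lambda_k|$ for the spare capacity of line $k$. We first consider logarithmic barriers.

**Assumption 2.** The costs have $\mathcal P_k''>0$ and are of the form
$$\mathcal P_k(\lambda_k)=-\kappa_k\log(c_k^2-\lambda_k^2)+\psi_k(\lambda_k),$$
with $\kappa_k>0$ and $\psi_k\in C^\infty([-c_k,c_k])$.

This includes the positive multiples of $-\log\cos(\pi\lambda_k/2c_k)$ used in [1]. The assumption implies
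$$C^{-1}s_k^2\le h_k\le Cs_k^2,\qquad|\mathcal P_k^{(j)}|\le C_js_k^{-j}\quad(j\ge1).\tag{5}$$

**Theorem 1 (Logarithmic Pricing).** *Suppose Assumption 2 holds. Let $d:\mathbb R\to Z$ be $C^2$ with $\|\ddot d\|<\infty$, and let $\lambda=\sigma(d)$.*

*(i) The flow $\lambda$ is $C^2$, and $\|\ddot\lambda\|\le C\|\ddot d\|$ with $C$ depending only on the network and the costs.*

*(ii) Let $r\ge2$. If $d$ is $C^r$, has margin $\epsilon>0$, and satisfies $\|d^{(j)}\|\le M$ for $2\le j\le r$, then $\|\lambda^{(r)}\|\le C\epsilon^{1-r/2}$. Here $C$ may also depend on $r$ and $M$.*

Two estimates are needed before the proof. The first is the familiar centrality property of analytic centers [12].

**Lemma 1.** *Suppose Assumption 2 holds.*

*(i) If $\mu$ is feasible for $d\in Z$, then $c_k\pm\mu_k\le C(c_k\pm\sigma_k(d))$ for all $k$.*

*(ii) Let $d\in Z^\circ$ and $b\in\mathbf 1^\perp$. If both $d+b$ and $d-b$ are within distance $\delta$ of $Z$, then $|[Kb]_k|\le C(s_k+\delta)$, where $K$ and $s_k$ are evaluated at $\sigma(d)$.*

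*Proof.* (i) Let $d\in Z^\circ$ and $\lambda=\sigma(d)$. By (3), the circulation $\mu-\lambda$ is orthogonal to $\nabla\mathcal P(\lambda)$. Written out, this says
$$\sum_k\kappa_k\Big(\frac{c_k-\mu_k}{c_k-\lambda_k}+\frac{c_k+\mu_k}{c_k+\lambda_k}\Big)=\sum_k\big(2\kappa_k+\psi_k'(\lambda_k)(\mu_k-\lambda_k)\big)\le C.$$
All terms on the left are nonnegative, which gives the claim. For boundary points, apply it to $(1-\epsilon)d$ and $(1-\epsilon)\mu$ and let $\epsilon\to0$.

(ii) Orient the lines so that $\lambda=\sigma(d)\ge0$. Choose $\mu^\pm\in\Lambda$ with $|B\mu^\pm+d\pm b|\le\delta$. Their average $\bar\mu$ is feasible for some $\bar d$ with $|\bar d-d|\le\delta$. By (i) and Proposition 1,
$$0\le c_l-\mu^+_l\le2(c_l-\bar\mu_l)\le C(c_l-\sigma_l(\bar d))\le C(s_l+\delta).$$
Hence $|\lambda_l-\mu_l^+|\le C(s_l+\delta)$. Now
$$Kb=J(\lambda-\mu^+)+K(B\mu^++d+b).$$
The last term is $O(\delta)$. By (4) and (5), $|J_{kl}|\le1$ and $|J_{kl}|s_l\le\min\{s_l,Cs_k^2/s_l\}\le Cs_k$. The claim follows. ∎

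*Proof (of Theorem 1).* Suppose first that $d$ takes values in $Z^\circ$. Apply Lemma 1(ii) with $b=\tau\dot d(t)$ and $\delta=\frac12\|\ddot d\|\tau^2$. This gives $\tau|\dot\lambda_k|\le C(s_k+\|\ddot d\|\tau^2)$ for all $\tau>0$. Optimizing over $\tau$,
$$\dot\lambda_k^2\le C\|\ddot d\|\,s_k.\tag{6}$$

Differentiating (3) $r$ times shows that $H^{-1}(\lambda^{(r)}-\xi^{[r]})\in\mathcal R(B^T)$. Here $\xi_k^{[r]}$ is a fixed linear combination of the terms
$$h_k\mathcal P_k^{(j+1)}(\lambda_k)\,\lambda_k^{(i_1)}\cdots\lambda_k^{(i_j)},\qquad j\ge2,\quad i_1+\dots+i_j=r,\tag{7}$$
with positive indices $i_1,\dots,i_j$. Since $B\lambda^{(r)}=-d^{(r)}$, we obtain
$$\lambda^{(r)}=-Kd^{(r)}+(I-J)\xi^{[r]}.\tag{8}$$
For $r=2$ we have $\xi_k^{[2]}=-h_k\mathcal P_k'''\dot\lambda_k^2$. Thus (4)–(6) give $\|\ddot\lambda\|\le C\|\ddot d\|$.

We prove (ii) by induction, starting from $r=2$. The supply has a feasible flow in $(1-\epsilon)\Lambda$, so Lemma 1(i) gives $s_k\ge\epsilon/C$. Consider a term (7) with $j_1$ indices equal to one and $j_2$ larger indices. By (5), (6) and the induction hypothesis, it is bounded by
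$$C\,s_k^{1-j_1/2-j_2}\,\epsilon^{j_2-(r-j_1)/2}.$$
The exponent of $s_k$ is nonpositive because $j_1+j_2\ge2$. The term is therefore at most $C\epsilon^{1-r/2}$, and (8) completes the induction.

For a general $d$, the flows $\sigma((1-\epsilon)d)$ converge uniformly to $\lambda$. Hence $\lambda$ is $C^1$, and $\dot\lambda$ is Lipschitz with constant $C\|\ddot d\|$. The appendix proves that $\ddot\lambda$ exists everywhere and is continuous. ∎

**Remark 1.** The graph enters this proof only through (4). For an arbitrary matrix $B$, the matrices $K$ are bounded uniformly over all positive diagonal $H$ [13], so (4) holds up to constant factors. Theorem 1 thus applies to any linear allocation problem with box constraints.

On block graphs, a different cost does much better. The *entropic costs* are
$$\mathcal P_k(\lambda_k)=\tfrac12(c_k+\lambda_k)\log(c_k+\lambda_k)+\tfrac12(c_k-\lambda_k)\log(c_k-\lambda_k).$$
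For these, (3) gives $\lambda_{ij}=c_{ij}\tanh(\zeta_i-\zeta_j)$ in terms of node prices $\zeta$. The next result is an instance of the regularity of moment maps of smooth toric varieties [14]. We give a direct proof.

**Theorem 2 (Entropic Pricing).** *Let $\mathcal G$ be a block graph with entropic costs. Near every point of $Z$, the map $\sigma$ is the restriction of a real-analytic map. In particular, if $d:\mathbb R\to Z$ has bounded derivatives up to order $r$, then so does $\sigma(d)$, with bounds independent of the margin.*

*Proof.* Every cycle lies in one block. The optimization therefore splits into one problem per block, with a supply that depends linearly on $d$. So we may assume that $\mathcal G$ is complete.

Let $d^0\in Z$ be the limit of a sequence in $Z^\circ$. After passing to a subsequence and relabeling, the prices satisfy $\zeta_1\ge\dots\ge\zeta_n$. Orient each line toward its larger index. Put $y_l=e^{-2(\zeta_l-\zeta_{l+1})}\in(0,1]$ and $y_{ij}=y_i\cdots y_{j-1}$ for $i<j$. Then
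$$\lambda_{ij}=c_{ij}\frac{1-y_{ij}}{1+y_{ij}},\qquad g_l:=g_{\{1,\dots,l\}}=\sum_{i\le l<j}\frac{2c_{ij}y_{ij}}{1+y_{ij}}.\tag{9}$$
The slacks $g_1,\dots,g_{n-1}$ are affine coordinates on $\mathbf 1^\perp$. Along a further subsequence, $y\to y^0\in[0,1]^{n-1}$. The formulas (9) are analytic near $y^0$. Moreover $g_l=y_lu_l(y)$, where $u_l$ is analytic, and $u_l(y^0)>0$ because the line $(l,l+1)$ is present.

We check that $\partial g/\partial y$ is invertible at $y^0$. If $y_l^0=0$, row $l$ is a positive multiple of the $l$-th unit vector. On the other indices, the principal submatrix multiplied on the right by $\operatorname{diag}(y_l^0)$ is
$$\sum_{i<j}\frac{2c_{ij}y^0_{ij}}{(1+y^0_{ij})^2}\chi_{ij}\chi_{ij}^T,$$
where $\chi_{ij}$ is the indicator of $\{i,\dots,j-1\}$ restricted to those indices. The terms with $j=i+1$ already make this matrix positive definite.

There is thus an analytic local inverse $y(d)$ near $d^0$. For nearby $d\in Z^\circ$ all $g_l$ are positive, so all $y_l(d)$ are positive and define prices. The flow (9) then satisfies (3) and equals $\sigma(d)$. The equality extends to nearby boundary points by continuity. The last claim follows from the chain rule and the compactness of $Z$. ∎

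## IV. Limits of smooth routing

On all other networks, Theorem 1 is the best possible. This holds even for flows that are chosen with knowledge of the future and are feasible only asymptotically. Fix $\nu=\sqrt2$.

**Theorem 3 (Obstruction).** *Suppose $\mathcal G$ is not a block graph. There is a trigonometric polynomial $D:\mathbb T^2\to Z$ of degree two such that $d(t)=D(t,\nu t)$ has the following properties.*

*(i) For each $r\ge3$ and all sufficiently small $\epsilon>0$, every $C^r$ flow that is asymptotically feasible for $(1-\epsilon)d$ satisfies*
$$\limsup_{t\to\infty}|\lambda^{(r)}(t)|\ge C_r^{-1}\epsilon^{1-r/2}.$$

*(ii) No flow that is asymptotically feasible for $d$ has a uniformly continuous second derivative.*

*There is also a local obstruction.*

*(iii) For every modulus of continuity $\varpi$, there is a $C^\infty$ supply $\mathbb R\to Z$, constant outside a compact interval, for which no feasible flow has a second derivative with modulus $O(\varpi)$ near $t=0$.*

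We first construct the supply. Some block contains two nonadjacent nodes. Take an inclusion-minimal set of nodes that separates them in $\mathcal G$. Since the block is 2-connected, this set contains two distinct nodes $a$ and $b$. After its removal, let $U$ and $W$ be the components containing the two separated nodes. By minimality, each of $a,b$ has neighbors in both $U$ and $W$. Choose two paths from $a$ to $b$, one with nonempty interior in $U$ and one with nonempty interior in $W$.

Partition $V$ into $\{a\}$, $U$, $W$ and the remainder $Y$, which contains $b$. No line joins $U$ to $W$. Orient the lines between different classes away from $a$ and toward $Y$. For $u,v\in[-1,1]$, put
$$f_0=u^2,\qquad f_U=\tfrac12(u-v)^2,\qquad f_W=\tfrac12(u+v)^2,\qquad\eta=\tfrac12\min_kc_k.$$

Start with the flow equal to $c_k$ between classes and zero inside them. For a parameter $\gamma$, make the following changes.

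- On the path through $U$, reduce the flow toward $b$ by $\eta\gamma$ on every line. Reduce it by a further $\eta(f_U-f_0)$ on the last line.
- On the path through $W$, increase the flow toward $b$ by $\eta\gamma$ on every line. Then reduce it by $\eta f_0$ on the first line and by $\eta f_W$ on the last.

The terms in $\gamma$ form a circulation. The supply $\Delta(u,v)=-B\lambda$ is therefore a quadratic polynomial that does not depend on $\gamma$. On the four end lines of the paths, $c_k-\lambda_k$ equals $\eta$ times
$$\gamma,\qquad f_U-f_0+\gamma,\qquad f_0-\gamma,\qquad f_W-\gamma.$$
For $\gamma=\min\{f_0,f_W\}$ these numbers lie in $[0,2]$, because $f_U+f_W-f_0=v^2$. The flow then lies in $\Lambda$, so $\Delta(u,v)\in Z$.

The cuts induced by $\{a\}$, $\{a\}\cup U$ and $\{a\}\cup W$ have only outgoing lines, and their slacks are $\eta f_0$, $\eta f_U$ and $\eta f_W$. Define the affine function
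$$F(\lambda)=\eta^{-1}\sum_{k\text{ from }a\text{ to }U}(c_k-\lambda_k).$$
The lines in this sum belong to the first and third cuts. All other lines of the first cut belong to the second. Hence, by (2), every $\lambda$ with $\operatorname{dist}(\lambda,\Lambda)\le\delta$ and $|B\lambda+\Delta(u,v)|\le\delta$ satisfies
$$\underline f(u,v)-C\delta\le F(\lambda)\le\overline f(u,v)+C\delta,\tag{10}$$
where $\underline f=\max\{0,f_0-f_U\}$ and $\overline f=\min\{f_0,f_W\}$. Both envelopes are locally Lipschitz and homogeneous of degree two.

**Lemma 2.** *For every $r$ there are $R,\beta>0$ such that no polynomial $p$ of degree at most $r$ satisfies*
$$\underline f(\tau,1+\nu\tau)-\beta\le p(\tau)\le\overline f(\tau,1+\nu\tau)+\beta\qquad\text{for all }|\tau|\le R.\tag{11}$$

*Proof.* Otherwise, take such polynomials with $R\to\infty$ and $\beta\to0$. They are uniformly bounded on $[-1,1]$, so a subsequence converges to a polynomial $p$ satisfying (11) on $\mathbb R$ with $\beta=0$. From $0\le p\le\tau^2$ we get $p=\alpha\tau^2$ for a constant $\alpha$. At $\tau=-1/(1+\nu)$ we have $f_W=0$, so $\alpha=0$. At $\tau=1/(1-\nu)$ we have $f_U=0$, so $\alpha=1$. This is a contradiction. ∎

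*Proof (of Theorem 3).* Set $D(\theta)=\Delta(\sin\theta_1,\sin\theta_2)$. Let $\lambda$ be asymptotically feasible for $(1-\epsilon)d$, and let $\rho>0$ be small. Since $\nu$ is irrational, there are times $t_j\to\infty$ with $(t_j,\nu t_j)\to(0,\rho)$ in $\mathbb T^2$. Put
$$\varphi_j(\tau)=\rho^{-2}F(\lambda(t_j+\rho\tau)).$$
By (10) and homogeneity, $\varphi_j$ satisfies the inequalities (11) with $\beta$ replaced by
$$C(\epsilon\rho^{-2}+\rho^2)+o(1)\qquad(j\to\infty).\tag{12}$$
Whenever (12) is at most $\beta/2$, Lemma 2 shows that $\varphi_j$ differs from each polynomial of degree at most $r$ by at least $\beta/2$ somewhere on $[-R,R]$.

(i) Take $\rho=A\sqrt\epsilon$ with a large constant $A$. Then (12) is at most $\beta/2$ for small $\epsilon$ and large $j$. Comparing $\varphi_j$ with its Taylor polynomial of degree $r-1$ gives
$$\max_{|t-t_j|\le R\rho}|(F\circ\lambda)^{(r)}(t)|\ge\frac{\beta\,r!}{2R^r}\,\rho^{2-r},\tag{13}$$
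which proves the claim.

(ii) For $\epsilon=0$, every sufficiently small $\rho$ can be used. Compare $\varphi_j$ with its Taylor polynomial of degree two. It follows that $(F\circ\lambda)''$ oscillates by at least $\beta/R^2$ on an interval of length $2R\rho$. Since $\rho$ is arbitrary, $\ddot\lambda$ is not uniformly continuous.

(iii) Let $t_j=2^{-j}$, and choose smooth bump functions $\chi_j$, supported in $(\frac34t_j,\frac54t_j)$ and equal to one near $t_j$. Choose $\alpha_j>0$ decreasing so fast that
$$u(t)=\sum_j\alpha_j\chi_j(t)(t-t_j),\qquad v(t)=\sum_j\alpha_j\chi_j(t)\big(\rho_j+\nu(t-t_j)\big)$$
are smooth and take values in $[-1,1]$ for all choices of $\rho_j\in(0,1]$. Then choose $\rho_j$ so small that $\chi_j=1$ on $|t-t_j|\le R\rho_j$ and $\varpi(2R\rho_j)\le\alpha_j^2/j$.

If $\lambda$ is a $C^2$ feasible flow for $\Delta(u(t),v(t))$, then $(\alpha_j\rho_j)^{-2}F(\lambda(t_j+\rho_j\tau))$ satisfies (11) with zero tolerance. As in (ii), $(F\circ\lambda)''$ oscillates by at least $\alpha_j^2\beta/R^2$ on an interval of length $2R\rho_j$. This is incompatible with a modulus $O(\varpi)$. ∎

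## V. Controller design

Consider a harmonic supply and a finite-dimensional controller
$$\dot\zeta=\Phi(\zeta,\theta,x),\qquad\lambda=\Psi(\zeta,\theta,x),$$
with $\Phi$ and $\Psi$ defined on the whole state space. As in [1], the capacities are imposed asymptotically.

**Definition 2.** The controller *balances* the network if all closed-loop solutions are bounded and satisfy $B^Tx\to0$ and $\operatorname{dist}(\lambda,\Lambda)\to0$.

**Theorem 4 (Feedback at Zero Margin).** *For every harmonic supply with values in $Z$, there is a balancing controller of class $C^{1,1}$. Moreover, the following are equivalent.*

*(a) The graph is a block graph.*

*(b) Every such supply admits a real-analytic balancing controller.*

*(c) Every such supply admits a $C^2$ balancing controller.*

*Proof.* The static controller
$$\lambda=\sigma(D(\theta))-B^Tx$$
gives $\dot x=-BB^Tx$, so it balances the network. Under Assumption 2, apply Theorem 1(i) along all straight lines in $\mathbb T^q$. The Hessian of $\sigma((1-\epsilon)D)$ is then bounded uniformly in $\epsilon$, and the limit $\sigma\circ D$ is $C^{1,1}$. On a block graph with entropic costs, $\sigma\circ D$ is analytic by Theorem 2. Thus (a) implies (b), which clearly implies (c).

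Suppose (a) fails and a $C^2$ controller balances the supply of Theorem 3. Along a solution with $\theta(0)=0$, the state is bounded and Lipschitz in time. Both $\dot x$ and $\ddot\lambda$ are continuous functions of the state, so they are uniformly continuous in time. Since $B^Tx\to0$ and $\mathbf 1^Tx$ is constant, $x$ converges. Barbalat's lemma gives $\dot x\to0$. Hence $\lambda$ is asymptotically feasible, contradicting Theorem 3(ii). ∎

We turn to steady-state flows that can be generated by a linear internal model, that is, to trigonometric polynomials (cf. [15]). Let $N_D(\epsilon)$ be the least degree of a trigonometric polynomial $\lambda:\mathbb T^q\to\Lambda$ with
$$B\lambda+(1-\epsilon)D=0.$$

**Theorem 5 (Internal Model Trichotomy).** *As $\epsilon\to0$, every trigonometric polynomial $D:\mathbb T^q\to Z$ satisfies*
$$N_D(\epsilon)=\begin{cases}O(1)&\text{if }\mathcal G\text{ is a tree},\\O(\log(1/\epsilon))&\text{if }\mathcal G\text{ is a block graph but not a tree},\\O(\epsilon^{-1/2})&\text{otherwise.}\end{cases}$$
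*For every network in the second or third class, some $D$ with $q=2$ attains the stated order.*

*Proof.* On a tree the flow is a linear function of the supply, so $N_D(\epsilon)\le\deg D$.

*Upper bounds.* Fix a real, even Schwartz function $\phi$ on $\mathbb R^q$ whose Fourier transform equals one on the unit $\ell_1$-ball and vanishes outside twice that ball. Put $\phi_N=N^q\phi(N\cdot)$. Convolution with $\phi_N$ produces trigonometric polynomials of degree at most $2N$ and fixes those of degree at most $N$.

Let $\mu=\sigma\circ D$ and $N\ge\max\{1,\deg D\}$. Then $B(\phi_N*\mu)+D=0$. So $(1-\epsilon)\phi_N*\mu$ is feasible for $(1-\epsilon)D$ as soon as
$$\sup|\phi_N*\mu-\mu|\le\epsilon\min_kc_k.$$
Under Assumption 2, $\mu$ is $C^{1,1}$. The first moments of $\phi$ vanish, so the left side is $O(N^{-2})$. On a block graph with entropic costs, $\mu$ is analytic. Its Fourier coefficients, and hence the left side, then decay exponentially. This proves both upper bounds.

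*Lower bound for the third class.* Take $D$ from Theorem 3 and a flow $\lambda$ of degree at most $N$, with $N\ge1$, that is feasible for $(1-\epsilon)D$. By (10), the function $f=F\circ\lambda$ satisfies $|f(\theta)|\le|\theta|^2+C\epsilon$ on $\mathbb R^2$. Differentiating $f=\phi_N*f$ shows that its third derivatives at $\theta$ are bounded by
$$CN^3(|\theta|^2+N^{-2}+\epsilon).$$
On the other hand, apply (13) with $r=3$ to $\lambda(t,\nu t)$. It provides a point within $C\sqrt\epsilon$ of the origin at which some third derivative of $f$ is at least $C^{-1}\epsilon^{-1/2}$ in absolute value. Therefore
$$(N\sqrt\epsilon)^3+N\sqrt\epsilon\ge C^{-1},$$
and $N\ge C^{-1}\epsilon^{-1/2}$.

*Lower bound for the second class.* The graph contains a triangle, say on the nodes $1,2,3$. Orient the line $12$ from $1$ to $2$, and all other lines at these two nodes away from them. For a small $\eta>0$, put
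$$u=\cos\theta_1,\quad v=\cos\theta_2,\quad f_1=1-u^2,\quad f_2=(u-\eta v)^2.$$
Then $f_1+f_2\in[1-2\eta,1+3\eta]$. With $A=2c_{12}/(1-2\eta)$, the function $e=A(f_1+f_2)-2c_{12}$ takes values in $[0,5\eta A]$. Define
$$\lambda_{12}=c_{12}\frac{f_2-f_1}{f_1+f_2},\qquad\lambda_{i3}=c_{i3}-\frac{f_i\,e}{f_1+f_2}\quad(i=1,2).$$
Set $\lambda_k=c_k$ on the other lines at nodes $1$ and $2$, and $\lambda_k=0$ elsewhere. For small $\eta$ this flow lies in $\Lambda$, so $D=-B\lambda$ takes values in $Z$.

By (2), $g_{\{i\}}(D)=Af_i$ for $i=1,2$. Thus $D_1$ and $D_2$ are polynomials in $(u,v)$. The components $D_i$ with $i>3$ are constant, and $D_3$ is determined by $\mathbf 1^TD=0$. So $D$ is a trigonometric polynomial.

Now take any feasible flow of degree $N$ for $(1-\epsilon)D$. Averaging over the sign changes of $\theta_1$ and $\theta_2$ preserves feasibility. The flow on line $12$ then becomes a polynomial $p(u,v)$ of total degree at most $N$. We have $f_1=0$ when $u=1$, and $f_2=0$ when $u=\eta v$. Hence (2) gives
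$$|p(1,v)-c_{12}|\le C\epsilon,\qquad|p(\eta v,v)+c_{12}|\le C\epsilon\qquad(|v|\le1).$$
By Chebyshev's inequality, a polynomial of degree at most $N$ that is bounded by one on $[-1,1]$ is bounded by $(2v)^N$ at each $v\ge1$. Apply this to both polynomials at $v=1/\eta$, where both arguments of $p$ equal $(1,1/\eta)$. We obtain
$$2c_{12}\le2C\epsilon(2/\eta)^N,$$
so $N\ge C^{-1}\log(1/\epsilon)$ for small $\epsilon$. ∎

## VI. Design examples

All capacities in this section equal one. We write $p_k=1-\lambda_k$, $u=\sin t$ and $v=\sin\nu t$.

*A ring of four inventories.* With the nodes in cyclic order, the construction of Section IV gives
$$d=\Big(-2+\frac{u^2}2,\ \frac{(u-v)^2-2u^2}4,\ 2-\frac{v^2}2,\ \frac{(u+v)^2-2u^2}4\Big).$$
This supply can be routed with continuous and bounded acceleration. It cannot be routed with a bounded third derivative, and no $C^2$ controller balances it.

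The next two examples show that the costs of Theorems 1 and 2 cannot be interchanged.

*Logarithmic costs on a triangle.* Let $d$ be the supply carried by the flow with $p_{12}=u^2$, $p_{23}=v^2$ and $p_{13}=0$. The largest feasible value of $p_{13}$ is $\min\{u^2,v^2\}$. By Lemma 1(i) and Proposition 1, the optimal flow for $(1-\epsilon)d$ satisfies
$$C^{-1}\min\{u^2,v^2\}-C\epsilon\le p_{13}\le\min\{u^2,v^2\}+C\epsilon.$$
Along $(u,v)=(\tau,1+\nu\tau)$, the only nonnegative polynomial below $\min\{u^2,v^2\}$ is zero, and zero violates the lower envelope. So Lemma 2 and the proof of Theorem 3(i) apply with these envelopes. The third derivative of the optimal flow grows like $\epsilon^{-1/2}$, whereas entropic costs keep it bounded.

*Entropic costs on a ring of five.* Let lines $1,2$ and lines $3,4,5$ form two directed paths with the same ends. For small $\delta>0$, take the supply carried by the flow with
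$$p_{1,2}=\delta\big(1\pm\tfrac12\sin(t/\sqrt\delta)\big),\qquad p_3=p_4=p_5=\delta.$$
Its second derivative is bounded uniformly in $\delta$. Every feasible flow has $p_1-p_2=\delta\sin(t/\sqrt\delta)$ and $p_3=p_4=p_5\le2\delta$. For entropic costs, (3) reads
$$\frac{p_1}{2-p_1}\cdot\frac{p_2}{2-p_2}=\Big(\frac{p_3}{2-p_3}\Big)^3.$$
Thus $p_1+p_2\le C\delta^{3/2}$ at $t=0$. For fixed $A$ and small $\delta$, we have $p_1+p_2\ge|p_1-p_2|\ge\frac12A\delta^{3/2}$ at $t=\pm A\delta$. Taking $A$ large and forming the second difference gives $\|\ddot\lambda\|\ge C^{-1}\delta^{-1/2}$. Hence Theorem 1(i) does not hold for all costs of Legendre type.

Since the blocks decouple, the two costs can be combined: entropic costs on the complete blocks, and logarithmic barriers on the others.

## VII. Conclusions

For a $C^2$ supply with bounded acceleration, the cut condition alone guarantees a $C^2$ feasible flow, and logarithmic pricing finds it. Higher smoothness can be guaranteed without a capacity margin exactly on block graphs. On all other networks, the worst-case growth of each higher derivative is a fixed power of the margin, which no choice of costs or controller can improve.

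Our constants depend on the network, and their best dependence on its size remains open. Theorem 5 concerns the highest harmonic. The least number of harmonics, when these may be chosen sparsely, is a separate question.

## Appendix: Continuity of the acceleration

We complete the proof of Theorem 1(i). We know that $\lambda=\sigma(d)$ is $C^{1,1}$. Fix a time, which we take to be $0$, and orient the lines so that $\lambda(0)\ge0$. Let $E_s=\{k:\lambda_k(0)=c_k\}$. On these lines $\dot\lambda_k(0)=0$.

To work in $Z^\circ$, set
$$d_\gamma(t)=(1-\gamma\sin^4t)\,d(t),\qquad\mu=\sigma(d_\gamma),\qquad0<\gamma\le1.$$
Then $d_\gamma(t)\in Z^\circ$ for $0<|t|<\pi$. Below, $s_k$, $h_k$, $K$, $J$ and $\xi=\xi^{[2]}$ refer to $\mu$. Limits are taken as $t\to0$ with $t\ne0$, uniformly in $\gamma$. Limit points are taken along sequences $(t_j,\gamma_j)$ with $t_j\to0$.

Since $d$ and $\ddot d$ are bounded, so is $\dot d$. Hence $\ddot d_\gamma$ is uniformly bounded and $\dot\mu$ is uniformly Lipschitz. Moreover $\ddot d_\gamma(t)\to\ddot d(0)$ and $\mu-\lambda=O(t^4)$. We show that $\ddot\mu(t)$ converges.

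*Step 1: $s_k/t^2$ converges for $k\in E_s$.* The vector
$$t^{-2}\big(\mu(t)-\lambda(0)-t\dot\lambda(0)\big)$$
is bounded, and its entries on $E_s$ are $-s_k/t^2$ for small $t$. Each limit point $a$ satisfies $2Ba=-\ddot d(0)$. Take two limit points $a,a'$, and write $\alpha=-a$ and $\alpha'=-a'$. These are nonnegative on $E_s$. Since $z=\alpha'-\alpha$ is a circulation, (3) gives
$$\sum_kt^2\mathcal P_k'(\mu_k)z_k=0.$$

Consider a sequence leading to $a$. The factor $t^2\mathcal P_k'$ tends to zero off $E_s$. On $E_s$ it tends to $\kappa_k/\alpha_k$ if $\alpha_k>0$, and to $+\infty$ if $\alpha_k=0$. In the last case $z_k=\alpha'_k\ge0$, so the identity forces $\alpha'_k=0$. By symmetry, $\alpha$ and $\alpha'$ have the same support $E_1$ within $E_s$, and
$$\sum_{k\in E_1}\kappa_kz_k/\alpha_k=\sum_{k\in E_1}\kappa_kz_k/\alpha_k'=0.$$
Subtracting gives $\sum_{E_1}\kappa_kz_k^2/(\alpha_k\alpha_k')=0$. Thus $s_k/t^2\to\alpha_k$ on $E_s$.

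Put $E_0=E_s\setminus E_1$ and fix one limit point $a$. It vanishes on $E_0$.

*Step 2: $\xi$ converges to a vector $\xi^*$ that vanishes on $E_0$.* Off $E_s$, convergence is clear. On $E_s$, Assumption 2 gives
$$\xi_k=-(2+o(1))\,\dot s_k^2/s_k.$$

For $k\in E_1$, the function $s_k-\alpha_kt^2$ is $o(t^2)$ and has a uniformly Lipschitz derivative. Its difference quotient between $t$ and $(1+\vartheta)t$ shows that $|\dot s_k-2\alpha_kt|\le o(|t|)/\vartheta+C\vartheta|t|$ for each fixed $\vartheta\in(0,1)$. Hence $\dot s_k=2\alpha_kt+o(t)$, and $\xi_k\to-8\alpha_k$.

For $k\in E_0$, fix $A>0$ and put $\tau=A\sqrt{s_k(t)}=o(|t|)$. The flows $\mu(t\pm\tau)-\tau^2a$ lie in $\Lambda$ for small $t$. Indeed, $a$ vanishes on $E_0$, and all other lines have spare capacity at least $t^2/C$. These flows are feasible for
$$d_\gamma(t\pm\tau)-\tfrac12\tau^2\ddot d(0)=d_\gamma(t)\pm\tau\dot d_\gamma(t)+o(\tau^2).$$
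Lemma 1(ii) yields $\tau|\dot\mu_k|\le C(s_k+o(\tau^2))$, so $\limsup|\dot\mu_k|/\sqrt{s_k}\le C/A$. Since $A$ is arbitrary, $\xi_k\to0$.

*Step 3: $\ddot\mu$ converges.* By (8) and (4),
$$\ddot\mu=\xi^*+y+o(1),\qquad y=J(2a-\xi^*).$$
The vector $y$ is bounded, and $By=B(2a-\xi^*)$ is constant. The vector $2a-\xi^*$ vanishes on $E_0$, and $h_k/h_l\to0$ for $k\in E_0$ and $l\notin E_0$. So (4) gives $y_k\to0$ on $E_0$.

Let $z$ be the difference of two limit points of $y$. It is a circulation that vanishes on $E_0$. Since $H^{-1}y\in\mathcal R(B^T)$,
$$\sum_{k\notin E_0}y_kz_k/h_k=0.$$
Multiply by $t^4$, pass to the two limit points, and subtract. This gives $\sum_{E_1}\kappa_kz_k^2/\alpha_k^2=0$, so $z$ vanishes on $E_s$. Repeating the argument without the factor $t^4$ gives $\sum_{k\notin E_s}\mathcal P_k''(\lambda_k(0))z_k^2=0$. Thus $z=0$, and $\ddot\mu$ has a limit $a^*$.

For every $\vartheta>0$, the function $\dot\mu(t)-a^*t$ is therefore $\vartheta$-Lipschitz on a neighborhood of $0$ that does not depend on $\gamma$. As $\gamma\to0$, we have $\mu\to\lambda$ uniformly, and the uniform $C^{1,1}$ bound gives $\dot\mu\to\dot\lambda$. So $\dot\lambda(t)-a^*t$ is $\vartheta$-Lipschitz on the same neighborhood. This means that $\dot\lambda$ is strictly differentiable at $0$. The time was arbitrary, so $\dot\lambda$ is $C^1$. ∎
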